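# A linear-time reconstruction algorithm for the essential graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian network structure over $n$ variables is described uniquely by its essential graph, and also by its standard imset. Studený and Vomlel showed how to pass from the imset to the graph in $\mathcal O(n^4)$ steps. We give a deterministic algorithm whose time and memory, on a random access machine, are linear in $n$ plus the length of the list of non-zero entries of the imset. It decides whether an arbitrary imset is standard, and it certifies a negative answer. For a standard imset it returns the components of the essential graph with their parent sets and cliques, and all $m$ edges can be listed in total time $\mathcal O(n+m)$. The linear bound is optimal. The same method gives linear-time tests, formulated in terms of a standard imset alone, for a conditional independence statement and for a move to an inclusion neighbor.

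**Keywords:** Bayesian network structure; essential graph; standard imset; linear-time algorithm

## 1. Introduction

This paper is motivated by score-based learning of Bayesian network structures. Different acyclic directed graphs may define the same statistical model, so a learning procedure benefits from having one representative for each model. The usual graphical choice is the *essential graph* [1]. An algebraic choice is the *standard imset* [14], an integer vector indexed by sets of variables. It has $\mathcal O(n)$ non-zero entries for $n$ variables, and every decomposable score-equivalent criterion is an affine function of it. A procedure that optimizes over imsets eventually has to translate its result into a graph.

Studený and Vomlel [16] gave an algorithm for this translation and a modification that recognizes standard imsets. They proved that both can be implemented in $\mathcal O(n^4)$ steps, and remarked that the bound might be improved. Later, Hemmecke, Lindner and Studený [7] found a conceptually simpler route. The entries of the *characteristic imset* for pairs and triples of variables give the edges and immoralities, and what remains is to orient further edges. The orientation can be done by extending the partially directed graph to an acyclic directed one and then applying Chickering's linear-time algorithm [4]. The extension takes $\mathcal O(n^4)$ steps by the method of Dor and Tarsi [6], and $\mathcal O(n^3)$ steps by that of Wienöbst, Bannach and Liśkiewicz [19]. For general partially directed graphs the cubic bound is conditionally optimal among combinatorial algorithms; see [19] and also [10]. To our knowledge, no linear-time algorithm for reconstruction or for recognition has been published.

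Our aim is to determine the complexity of both tasks. Suppose that an imset $u$ is given by the list of its non-zero entries, and put

$$s=n+\sum_{S:\,u(S)\neq0}(|S|+1). \tag{1}$$

We show that $\mathcal O(s)$ deterministic steps and $\mathcal O(s)$ words of memory suffice to decide whether $u$ is standard and, if it is, to find the components, parent sets and cliques of its essential graph. If that graph has $m$ edges, then $s=\mathcal O(n+m)$. Hence the explicit graph is obtained in time $\mathcal O(n+m)$, which is at worst $\mathcal O(n^2)$. The bound $\mathcal O(s)$ is stronger than this, because $s$ can be of order $n$ while $m$ is of order $n^2$. A matching lower bound holds even if the input is known to be standard.

We keep the two-stage plan of [16]: first find a sequence of sets, then build the graph from it. In our first stage, any variable that occurs in only one set of a suitably shifted imset may be removed, with no further condition. The difficulty is to notice at once when a shrinking set becomes equal to another set. For this we use a prefix tree. Prefix trees were used to detect equal sets under deletions by Lanlignel, Raynaud and Thierry [8], who obtained either linear time or linear space for a graph pruning problem, and by Nakano, Uehara and Uno [11]. We add an ordering of the variables by frequency, in the spirit of the degree ordering of Chiba and Nishizeki [3]. For the deletions that occur here, it gives linear time and linear space together, without hashing. The second stage combines the extension step of [16] with Chickering's idea [4] of inspecting the last parent, and it handles whole sets instead of edges.

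The first stage also answers two questions raised in [16]. Remark 3 there conjectures that conditional independence in a standard imset can be tested algebraically in polynomial time, and Section 9 there asks for a description of the inclusion neighborhood in terms of the standard imset. We give criteria for both, each decidable in time $\mathcal O(s)$ for a given statement or move.

Section 2 fixes the terminology, and Section 3 develops the elimination of variables. The algorithm is given in Section 4 and analyzed in Section 5. Section 6 contains the two criteria. The longer proofs are in the Appendix.

## 2. Basic concepts

Throughout, $N=\{1,\dots,n\}$ with $n\ge1$ is the set of variables.

### 2.1. Graphical notions

Two nodes of a graph are joined by at most one edge, which is a *line* $a-b$ or an *arrow* $a\to b$. We write $pa_H(b)$ for the set of nodes $a$ with $a\to b$ in $H$, and $pa_H(C)$ for the union of these sets over $b\in C$. The subgraph induced by $M$ is $H_M$. An *immorality* is an induced subgraph $a\to c\leftarrow b$, and a *flag* is an induced subgraph $a\to c-b$.

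The *components* of a graph are the connected components of the graph formed by its lines. In a *chain graph*, the components can be ordered so that every arrow leads to a strictly later component. A set is *complete* if any two of its nodes are joined by a line, and a maximal complete set is a *clique*. An undirected graph is *decomposable* if its cliques have an ordering with the *running intersection property*: the intersection of each clique after the first with the union of its predecessors lies in one predecessor [9].

Let $G$ be an acyclic directed graph. The *family* of $a$ is $fa_G(a)=\{a\}\cup pa_G(a)$. A node is *terminal* if no arrow leaves it. The set $an_G(X)$ consists of $X$ and all nodes from which a directed path leads to $X$. We call $X$ *ancestral* if $an_G(X)=X$. In the *moral graph* of $G$, two nodes are joined by a line iff they lie in a common family.

### 2.2. Equivalence and essential graphs

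Acyclic directed graphs are *equivalent* if they define the same conditional independence statements. This holds iff they have the same adjacencies and immoralities [18]. The *essential graph* of an equivalence class has the common adjacencies. An edge is an arrow if it has the same direction throughout the class, and a line otherwise. Thus the essential graph has the same immoralities as the members of its class.

We use the following characterization, due to Studený [13, Theorem 2] and Roverato [12, Theorem 13]; see also [16, Lemma 2.2].

**Lemma 2.1.** *A graph $H$ is the essential graph of some equivalence class iff it is a chain graph without flags, each component induces a decomposable graph, and there are no components $C,C'$ such that*

$$pa_H(C')\cap C\ \text{ is non-empty and complete},\qquad pa_H(C')\setminus C=pa_H(C). \tag{2}$$

In a chain graph without flags, all nodes of a component have the same parents. An essential graph $H$ is therefore determined by its *compact form*. This is the list of its components $C$, each with the set $pa_H(C)$ and with the cliques of $H_C$ in an order having the running intersection property.

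### 2.3. Standard imsets

An *imset* over $M\subseteq N$ is an integer-valued function on the subsets of $M$; we extend it by zero to the other subsets of $N$. Its *support* is the class of sets on which it is non-zero. The imset $\delta_S$ has value $1$ at $S$ and $0$ elsewhere. The *standard imset* of an acyclic directed graph $G$ over $N$ is

$$u_G=\delta_N-\delta_\emptyset+\sum_{a\in N}\bigl(\delta_{pa_G(a)}-\delta_{fa_G(a)}\bigr). \tag{3}$$

An imset is *standard* if it has this form. For pairwise disjoint sets $A,B,C$, put

$$u_{\langle A,B|C\rangle}=\delta_{A\cup B\cup C}+\delta_C-\delta_{A\cup C}-\delta_{B\cup C}.$$

This imset is *elementary* if $A$ and $B$ are singletons. The statement $A\perp\!\!\!\perp B\,|\,C$ is *represented* in $u$ if, for some positive integer $k$, the imset $k\cdot u-u_{\langle A,B|C\rangle}$ is a non-negative combination of elementary imsets. The next facts are Corollary 7.1 and Lemma 7.1 of [14].

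**Lemma 2.2.** *One has $u_G=u_{G'}$ iff $G$ and $G'$ are equivalent. The statement $A\perp\!\!\!\perp B\,|\,C$ is represented in $u_G$ iff $C$ separates $A$ from $B$ in the moral graph of the subgraph of $G$ induced by $an_G(A\cup B\cup C)$.*

### 2.4. Model of computation

The input consists of $n$ and the pairs $(S,u(S))$ for $S$ in the support of $u$. Each set is a list of its elements, and no list need be sorted. The *size* of the input is the number $s$ in (1). We use a random access machine with words of $\Theta(\log s)$ bits, and assume that each value $u(S)$ fits in a word. This is automatic for standard imsets.

If $G$ has $m$ arrows, then summing over the terms of (3) shows that the size of $u_G$ satisfies

$$s\le 2m+5n+2. \tag{4}$$

There is no converse inequality of this kind. If the essential graph consists of two disjoint cliques with $n/2$ nodes each, then $s=\mathcal O(n)$ and $m=\Theta(n^2)$.

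## 3. Theoretical basis for the algorithm

We work with $z=\delta_N-u$ instead of $u$, a change of coordinates also used by Byrne and Dawid [2]. For an acyclic directed graph $G$ over $M\subseteq N$, where $M$ may be empty, put

$$z_G=\delta_\emptyset+\sum_{a\in M}\bigl(\delta_{fa_G(a)}-\delta_{pa_G(a)}\bigr). \tag{5}$$

For $M=N$, the equalities $u=u_G$ and $z=z_G$ are equivalent.

Let $z$ be an imset over $M$. We call it *normalized* if

$$\sum_S z(S)=1\qquad\text{and}\qquad\sum_{S\ni a}z(S)=1\quad\text{for every }a\in M. \tag{6}$$

Its *trace* on $L\subseteq M$ is the imset $z^L=\sum_S z(S)\,\delta_{S\cap L}$ over $L$. A trace of a normalized imset is normalized, and $(z^L)^K=z^K$ for $K\subseteq L$.

A variable $a$ is *private* in $z$ if exactly one set $T$ of the support contains it. We call $T$ the *home* of $a$. If $z$ is normalized, then (6) forces $z(T)=1$, and hence

$$z=z^{M\setminus\{a\}}+\delta_T-\delta_{T\setminus\{a\}}. \tag{7}$$

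To *eliminate* a private variable $a$ means to pass from $z$ to $z^{M\setminus\{a\}}$.

**Lemma 3.1.** *Let $G$ be an acyclic directed graph over $M$. Then $z_G$ is normalized, and $(z_G)^L=z_{G_L}$ for every $L\subseteq M$. Every terminal node $a$ of $G$ is private in $z_G$, with home $fa_G(a)$.*

**Proof.** The summand of (5) for $a$ contributes $1$ to the sum for $a$ in (6) and $0$ to all the other sums. This gives (6). The trace of this summand on $L$ is zero if $a\notin L$, and it is the corresponding summand of $z_{G_L}$ if $a\in L$. If $a$ is terminal, then $\delta_{fa_G(a)}$ is the only term of (5) whose set contains $a$. □

**Lemma 3.2.** *Let $z$ be a normalized imset over $N$, and suppose that $z^M$ is reached from $z$ by successive eliminations. Let $F$ be an acyclic directed graph over $M$ with $z_F=z^M$. Then there is an acyclic directed graph $G$ over $N$ such that $z_G=z$, $G_M=F$, the set $M$ is ancestral in $G$, and the family of each eliminated variable is its home at the moment of its elimination.*

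**Proof.** Put the eliminated variables back in reverse order. A variable $a$ with home $T$ is added as a terminal node with parents $T\setminus\{a\}$. This preserves acyclicity and creates no arrow into $M$. It adds $\delta_T-\delta_{T\setminus\{a\}}$ to (5), as required by (7). □

**Corollary 3.1.** *For an imset $u$ over $N$ and $z=\delta_N-u$, the following conditions are equivalent:*

*(a) $u$ is standard;*

*(b) $z$ is normalized, and $z^M$ has a private variable for every non-empty $M\subseteq N$;*

*(c) $z$ is normalized, and all variables can be eliminated one after another.*

**Proof.** If $z=z_G$, then a terminal node of $G_M$ is private in $z^M$ by Lemma 3.1. So (a) implies (b), which clearly implies (c). Under (c) we have $z^\emptyset=\delta_\emptyset$, and Lemma 3.2 with $M=\emptyset$ gives (a). □

**Remark 1.** The reduction step of [16] removes all private variables of a set together, provided that the rest of the set is empty or has a positive value in $u$. A separate adaptation step deals with $u(N)=0$. Corollary 3.1 needs neither the proviso nor the adaptation. On the graphical side, an elimination corresponds to the removal of a potential sink in [6]. There, such a node is recognized by testing pairs of its neighbors. Here it is recognized by a counter being equal to one.

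Recording the home of every variable could take much more than $s$ words. We use a shorter record, similar to the sequences of sets in [16] but written in the opposite order. For a sequence $T_1,\dots,T_k$ with union $N$, put

$$P_i=T_i\cap\bigcup_{j<i}T_j,\qquad R_i=T_i\setminus P_i .$$

We call the sequence a *decomposition* of $z$ if $R_i\neq\emptyset$ and $z(T_i)>0$ for all $i$, and

$$z=\delta_\emptyset+\sum_{i=1}^k(\delta_{T_i}-\delta_{P_i}). \tag{8}$$

The sets $T_i$ are then distinct members of the support of $z=\delta_N-u$, so $\sum_i|T_i|\le s$.

A decomposition has an *associated graph* $G$. Order the variables by listing $R_1,\dots,R_k$ in turn, each in any fixed order. The parents of $y\in R_i$ are the elements of $T_i$ that precede $y$. This graph is acyclic. The summands of (5) for $y\in R_i$ telescope to $\delta_{T_i}-\delta_{P_i}$, and therefore $z_G=z$.

## 4. Reconstruction algorithm

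This section describes the two stages and establishes their correctness. Their implementation is left to Section 5.

### 4.1. The first stage

The subroutine in Table 1 keeps a *record* $r$ for each set in the support of $z$. A record has an initial set $T_r$, a current set $S_r$, a weight $w_r$ and a time stamp $t_r$. It is *live* until it is discarded, and it retains $T_r$ and $t_r$ afterwards. Variables in a prescribed set $X$ are protected from elimination. For reconstruction we take $X=\emptyset$; other choices are used in Section 6.

**Table 1.** Subroutine **Eliminate**$(z,X)$, for a normalized imset $z$ over $N$ and $X\subseteq N$.

| Line | Instruction |
|---|---|
| 1 | put $M=N$; for each $S$ in the support create a live record $r$ with $T_r=S_r=S$, $w_r=z(S)$, $t_r=0$; |
| 2 | **while** some $a\in M\setminus X$ lies in $S_r$ for exactly one live record $r$, **do** lines 3–5; |
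| 3 | put $t_r=\lvert M\rvert$; delete $a$ from $M$ and from $S_r$; |
| 4 | **if** $S_{r'}=S_r$ for a live record $r'\ne r$, **then** increase $w_{r'}$ by $1$ and discard $r$; |
| 5 | **if** this has made $w_{r'}=0$, **then** discard $r'$; |
| 6 | **return** $M$, the live records, and the sequence of the sets $T_r$ with $t_r>0$, ordered by increasing $t_r$. |

**Lemma 4.1.** *Each pass through lines 3–5 eliminates a private variable. Between passes, the pairs $(S_r,w_r)$ of the live records are exactly the non-zero entries of $z^M$. At the end, no variable of $M\setminus X$ is private in $z^M$. If the final set $M$ is empty, then the returned sequence is a decomposition of $z$.*

The proof is in Section A.1.

### 4.2. The second stage

The subroutine in Table 2 unites the sets $R_i$ into components. The number $\rho(i)$ is the first index in the component of $R_i$. An index $l$ with $\rho(l)=l$ is called a *leader*.

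**Table 2.** Subroutine **Group**$(T_1,\dots,T_k)$, for a decomposition of $z$.

| Line | Instruction |
|---|---|
| 1 | compute the sets $P_i$ and $R_i$; |
| 2 | for each $i$ with $P_i\neq\emptyset$, let $j(i)$ be the largest $j$ with $R_j\cap P_i\neq\emptyset$; |
| 3 | **for** $i=1,\dots,k$: **if** $P_i\neq\emptyset$ and $P_{\rho(j(i))}\subseteq P_i\subseteq T_{j(i)}$, **then** put $\rho(i)=\rho(j(i))$, **else** put $\rho(i)=i$; |
| 4 | for each leader $l$, **return** $C_l=\bigcup_{\rho(i)=l}R_i$, the set $P_l$, and the sets $K_i=T_i\cap C_l$ with $\rho(i)=l$, ordered by increasing $i$. |

Since $j(i)<i$, line 3 uses only values of $\rho$ that are already defined.

**Lemma 4.2.** *Let $G$ be the graph associated with a decomposition, and let $H$ be the essential graph of its equivalence class. Then **Group** returns the compact form of $H$: the components are the sets $C_l$, one has $pa_H(C_l)=P_l$, and the cliques of $H_{C_l}$ are the sets $K_i$ with $\rho(i)=l$.*

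The proof is in Section A.2.

### 4.3. The whole procedure

Table 3 combines recognition and reconstruction.

**Table 3.** Algorithm **Recover**$(u)$, for an arbitrary imset $u$ over $N$.

| Line | Instruction |
|---|---|
| 1 | put $z=\delta_N-u$; **if** an equation in (6) fails, **return** "not standard" and that equation; |
| 2 | run **Eliminate**$(z,\emptyset)$; **if** $M\neq\emptyset$, **return** "not standard" and $M$; |
| 3 | apply **Group** to the sequence obtained in line 2 and **return** the result. |

**Theorem 1.** *If $u$ is a standard imset, then **Recover** returns the compact form of its essential graph, whatever choices are made in **Eliminate**. If $u$ is not standard, then **Recover** says so and returns either a violated equation of (6) or a non-empty set $M$ such that $z^M$ has no private variable.*

**Proof.** If the algorithm stops in line 1, then $u$ is not standard by Corollary 3.1. If it stops in line 2, then $z^M$ has no private variable by Lemma 4.1, and the same corollary applies. Otherwise Lemma 4.1 gives a decomposition of $z$. Its associated graph $G$ satisfies $u_G=u$, so $u$ is standard. By Lemmas 4.2 and 2.2, line 3 returns the compact form of the essential graph of $u$. □

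**Example 1.** Denote six variables by $a,\dots,f$, write sets as words, and let

$$z=\delta_{ab}+\delta_{bc}+\delta_d+\delta_{bde}+\delta_{ef}-\delta_b-\delta_{bd}-\delta_e-\delta_\emptyset .$$

One possible run of the first stage is the following.

| Variable | Initial set of the record | Change | Cancels against |
|---|---|---|---|
| $a$ | $ab$ | $ab\mapsto b$ | $-\delta_b$ |
| $c$ | $bc$ | $bc\mapsto b$ | nothing |
| $f$ | $ef$ | $ef\mapsto e$ | $-\delta_e$ |
| $e$ | $bde$ | $bde\mapsto bd$ | $-\delta_{bd}$ |
| $d$ | $d$ | $d\mapsto\emptyset$ | $-\delta_\emptyset$ |
| $b$ | $bc$ | $b\mapsto\emptyset$ | nothing |

The decomposition is $bc,\ d,\ bde,\ ef,\ ab$, and the sets $P_i$ are $\emptyset,\ \emptyset,\ bd,\ e,\ b$. The indices $1$ and $2$ are leaders. So is $3$, because $P_3\not\subseteq T_2$, and so is $4$, because $P_3\not\subseteq P_4$. Finally, $\rho(5)=1$. The essential graph has the lines $a-b-c$ and the arrows $b\to e$, $d\to e$ and $e\to f$.

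## 5. Complexity

### 5.1. The upper bound

The critical instruction is the search for $r'$ in line 4 of Table 1. Even reading $S_r$ once after each deletion would cost $m$ steps in total, which may be far more than $s$. The following lemma shows that this can be avoided.

**Lemma 5.1.** *Let $u$ have size $s$, and let $z=\delta_N-u$ be normalized. For every $X\subseteq N$, the subroutine **Eliminate**$(z,X)$ can be implemented deterministically with $\mathcal O(s)$ time and memory. Any one trace $z^L$ can be computed within the same bounds.*

The proof is in Section A.3. We can now state the main result.

**Theorem 2.** *In the model of Section 2.4, **Recover** can be implemented deterministically with $\mathcal O(s)$ time and memory on every imset of size $s$. A certificate of non-standardness returned by it can be checked in time $\mathcal O(s)$. If the imset is standard and its essential graph has $m$ edges, then the edges of the essential graph, and those of one acyclic directed graph in its class, can be listed in total time $\mathcal O(n+m)$.*

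**Proof.** Line 1 of Table 3 takes one pass through the input. Line 2 and the check of a certificate $M$ are covered by Lemma 5.1.

It remains to implement **Group**. Recall that $\sum_i|T_i|\le s$. One pass through the sequence stores, for each variable, the index of the first set containing it. This yields all $P_i$, $R_i$ and $j(i)$.

The tests $P_i\subseteq T_{j(i)}$ do not depend on $\rho$, so we perform them beforehand. Put the indices $i$ into buckets according to $j(i)$. For each $j$, mark the elements of $T_j$ in an array, inspect the sets $P_i$ in bucket $j$, and remove the marks. The total cost is $\mathcal O(\sum_j|T_j|+\sum_i|P_i|)$.

To test $P_{\rho(j(i))}\subseteq P_i$, mark $P_i$ and scan $P_{\rho(j(i))}$, stopping at the first unmarked element. At most $|P_i|+1$ elements are scanned. Once $\rho$ is known, each variable can be labeled by its leader, and line 4 takes one more pass. Thus **Group** takes $\mathcal O(s)$ steps.

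Finally, list each $T_i$ as $P_i$ followed by $R_i$. The arrows of the associated graph can then be produced in constant time each. By Lemma 4.2, such an arrow becomes a line of the essential graph iff its ends have the same leader. The total time is $\mathcal O(s+m)$, which is $\mathcal O(n+m)$ by (4). □

**Remark 2.** Section 8 of [16] stores a standard imset as at most $2n$ bit vectors of length $n$ with their values. Conversion to lists takes $\mathcal O(n^2)$ steps. For that representation too, Theorem 2 lowers the bound from $\mathcal O(n^4)$ to $\mathcal O(n^2)$.

### 5.2. The lower bound

A standard imset is a redundant description, so one might hope to reconstruct the graph from a small part of it. This is impossible in general, for every order of magnitude of $s$ between $n$ and $n^2$.

**Theorem 3.** *Let $1\le t\le q$. There is a class of standard imsets with $n=4q$ and $s=2qt+19q+2$ such that any algorithm that always reads fewer than $qt$ words of the input fails to determine the essential graph of some member. If the algorithm is randomized, it fails on some member with probability at least $1/2$. Since $qt\ge s/23$, reconstruction requires $\Omega(s)$ steps in the worst case.*

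**Proof.** Take variables $x_i^0,x_i^1,p_i,y_i$ for $i=1,\dots,q$. For a matrix $\varepsilon\in\{0,1\}^{q\times t}$, define an acyclic directed graph by

$$pa(y_i)=\{p_i\}\cup\{x_j^{\varepsilon_{ij}}:\ j\le t\},$$

with no other arrows. The support of its standard imset consists of $N$, $\emptyset$, the $3q$ singletons of parentless nodes, and the sets $pa(y_i)$ and $fa(y_i)$. These sets are distinct, which gives the stated size. List them in a fixed layout. Then $\varepsilon_{ij}$ affects exactly two words, one in $pa(y_i)$ and one in $fa(y_i)$, and different entries affect different words.

Different matrices give different adjacencies. A deterministic algorithm reading fewer than $qt$ words misses both words of some entry. Changing the first such entry leaves the whole run unchanged. This pairs off the matrices, and the answer is correct for at most one matrix of each pair. For a randomized algorithm, apply this to each outcome of its random choices and take the average. □

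## 6. Reading the model from the standard imset

In this section $u$ is standard and $z=\delta_N-u$. We run the first stage with a protected set $X$. This is an imset analogue of the selective reduction of acyclic hypergraphs by Tarjan and Yannakakis [17]. The corresponding removal of nodes from a directed graph appears in work on collapsibility [20].

**Lemma 6.1.** *Let $M$ be the set returned by **Eliminate**$(z,X)$. Then $M\subseteq an_G(X)$ for every $G$ with $u_G=u$, and equality holds for at least one such $G$. In particular, $M$ depends only on $u$ and $X$.*

**Proof.** Let $u_G=u$ and $L=an_G(X)$. Suppose that $M\setminus L\neq\emptyset$, and take a terminal node $a$ of $G_{M\setminus L}$. Since $L$ is ancestral, $a$ has no child in $L$, so it is terminal in $G_M$. By Lemma 3.1 it is private in $z^M$. As $a\notin X$, this contradicts Lemma 4.1. Hence $M\subseteq L$.

Next apply Lemma 3.2 with $F=G_M$. We obtain a graph $G'$ with $u_{G'}=u$ in which $M$ is ancestral. Since $X\subseteq M$, we have $an_{G'}(X)\subseteq M$, and the first part gives equality. □

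We denote this set by $M(X)$.

### 6.1. Conditional independence

One could test a statement by reconstructing a graph and applying a graphical criterion. The next test uses only traces and supports, which gives an algebraic test of the kind conjectured in Remark 3 of [16].

**Theorem 4.** *Let $u$ be a standard imset of size $s$, let $A,B,C$ be pairwise disjoint, and put $M=M(A\cup B\cup C)$. Then $A\perp\!\!\!\perp B\,|\,C$ is represented in $u$ iff $M\setminus C$ is a disjoint union of sets $A'\supseteq A$ and $B'\supseteq B$ such that*

$$z^M(S)=0\quad\text{whenever $S$ meets both $A'$ and $B'$.}$$

*This condition can be decided in time $\mathcal O(s)$.*

**Proof.** By Lemma 6.1, choose $G$ with $u_G=u$ and $M=an_G(A\cup B\cup C)$. Put $F=G_M$, so that $z^M=z_F$. By (5), each non-empty set in the support of $z_F$ lies in a family of $F$. Conversely, a family that is maximal under inclusion is not the parent set of any node, so it belongs to the support. Thus two nodes are adjacent in the moral graph of $F$ iff they lie in a common set of the support.

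The stated condition therefore says that $C$ separates $A$ from $B$ in this moral graph, and Lemma 2.2 gives the equivalence.

To decide the condition, compute $z^M$ by Lemma 5.1. Then search from $A$ in the bipartite incidence graph between $M\setminus C$ and the support of $z^M$. This graph has size $\mathcal O(s)$, and the condition holds iff the search does not reach $B$. □

### 6.2. Inclusion neighborhood

By Chickering's theorem [5], the *inclusion neighbors* of an equivalence class are the classes obtained by taking one of its members and either deleting an arrow or adding an arrow without creating a cycle. Studený [15] described them in terms of the essential graph. Here is a description in terms of the standard imset.

**Theorem 5.** *Let $u$ be a standard imset of size $s$. For distinct $a,b\in N$ and $C\subseteq N\setminus\{a,b\}$, put $X=\{a,b\}\cup C$ and $M=M(X)$. The standard imsets of the inclusion neighbors of $u$ are exactly the following:*

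*(i) $u+u_{\langle a,b|C\rangle}$, for the triples $(a,b,C)$ such that $b$ is private in $z^M$ with home $\{a,b\}\cup C$;*

*(ii) $u-u_{\langle a,b|C\rangle}$, for the triples $(a,b,C)$ such that $b$ is private in $z^M$ with home $\{b\}\cup C$.*

*For a given triple, either condition can be decided in time $\mathcal O(s)$.*

**Proof.** By (3), deleting $a\to b$ from a graph with $pa(b)=\{a\}\cup C$ adds $u_{\langle a,b|C\rangle}$ to the standard imset. Adding $a\to b$ to a graph with $pa(b)=C$ subtracts this imset, and it is allowed iff no directed path leads from $b$ to $a$. Put $T=X$ in case (i) and $T=X\setminus\{a\}$ in case (ii). In both cases, the move is available iff some $G$ with $u_G=u$ satisfies

$$fa_G(b)=T,\quad\text{and no directed path leads from $b$ to }X\setminus\{b\}. \tag{9}$$

If (9) holds, then $b$ has no child in $an_G(X)$. By Lemma 6.1, $b$ is terminal in $G_M$, and its family there is $T$ because $T\subseteq M$. By Lemma 3.1, $b$ is private in $z^M$ with home $T$.

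Conversely, suppose that $b$ is private in $z^M$ with home $T$, and eliminate it as well. By Lemma 3.1, $z^{M\setminus\{b\}}=z_F$ for an acyclic directed graph $F$. Lemma 3.2 gives a graph $G$ with $u_G=u$ in which $fa_G(b)=T$ and $M\setminus\{b\}$ is ancestral. This implies (9). The time bound follows from Lemma 5.1. □

## 7. Conclusions

When an imset is given by its non-zero entries, deciding whether it is standard and finding the compact form of its essential graph cost no more, up to a constant factor, than reading the input. The same bound holds for testing one conditional independence statement, or one move in the inclusion neighborhood, in a standard imset.

Theorem 5 tests individual moves. It does not say how to find the best one for a given quality criterion without going through the candidates. Our arguments also rely on the private variables supplied by Corollary 3.1, so they do not settle the complexity of independence testing for the general structural imsets of [14].

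## Appendix A

### A.1. Proof of Lemma 4.1

Initially the live records are the non-zero entries of $z=z^N$. Suppose that they are the non-zero entries of $z^M$ before a pass. The variable $a$ chosen in line 2 is then private in $z^M$, its home is $S_r$, and $w_r=1$ because $z^M$ is normalized. Line 3 replaces $\delta_{S_r}$ by $\delta_{S_r\setminus\{a\}}$, which gives the next trace by (7). Lines 4 and 5 collect equal terms and drop a zero term. This proves the first two claims, and the third is the stopping condition.

Suppose now that $M$ is finally empty. Number the records with positive stamps $1,\dots,k$ by increasing final stamp. Let $P_i'$ be the current set of record $i$ just after its last deletion, and put $R_i'=T_i\setminus P_i'$. Each variable is deleted from exactly one record, so the non-empty sets $R_i'$ partition $N$.

Sum (7) over all passes. The terms belonging to one record telescope, and $z^\emptyset=\delta_\emptyset$. Hence

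$$z=\delta_\emptyset+\sum_{i=1}^k(\delta_{T_i}-\delta_{P_i'}).$$

A variable of $P_i'$ still belongs to $M$ after the last deletion from record $i$. It is therefore deleted later, from a record whose final stamp is smaller. Thus $P_i'\subseteq\bigcup_{j<i}R_j'$ for every $i$. It follows that $\bigcup_{j<i}T_j=\bigcup_{j<i}R_j'$, and so $P_i'=P_i$ and $R_i'=R_i$. This proves (8) and $R_i\neq\emptyset$.

Finally, weights change only by increments of $1$, and a record is discarded when its weight reaches $0$. A record with negative initial weight therefore never has weight $1$ and never receives a positive stamp. Hence $z(T_i)>0$ for all $i$. □

### A.2. Proof of Lemma 4.2

The sets $C_l$ partition $N$. Let $H$ now denote the graph obtained from $G$ by turning into lines the arrows with both ends in the same set $C_l$. We show that $H$ has the stated components, parents and cliques, and then that it is the essential graph. The words "precede" and "last" refer to the order of variables used to define $G$. For a leader $l$, every element of $P_l$ precedes every element of $C_l$.

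**I.** *If $\rho(i)=l$, then $P_l\subseteq P_i$, $T_i=K_i\cup P_l$, and $K_i$ is complete in $H$.*

We use induction on $i$. For $i=l$ we have $K_l=R_l$, and the claims are clear. Let $i>l$ and $j=j(i)$. Then $\rho(j)=l$ and

$$P_l\subseteq P_i\subseteq T_j=K_j\cup P_l .$$

Since $R_i\subseteq C_l$, this gives $T_i=K_i\cup P_l$. It also gives

$$K_i=R_i\cup(P_i\cap C_l),\qquad \emptyset\ne P_i\cap C_l\subseteq K_j, \tag{10}$$

where non-emptiness follows from $P_i\cap R_j\neq\emptyset$. The set $K_j$ is complete, and each node of $R_i$ is adjacent to all other nodes of $T_i$. Hence $K_i$ is complete.

**II.** *$H$ is a chain graph without flags, its components are the sets $C_l$, and $pa_H(y)=P_l$ for every $y\in C_l$.*

By (10) and induction, each $C_l$ is connected by lines. No line leaves it, so it is a component. Let $y\in R_i$ with $\rho(i)=l$. Since $P_i\subseteq pa_G(y)\subseteq T_i$, Step I gives

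$$pa_H(y)=pa_G(y)\setminus C_l=P_l .$$

In particular, there are no flags. Each element of $P_l$ lies in some $R_j$ with $j<l$, and so in a component whose leader is smaller than $l$. Ordering the components by their leaders shows that $H$ is a chain graph.

**III.** *The sets $K_i$ with $\rho(i)=l$ are the cliques of $H_{C_l}$, and their order has the running intersection property.*

Take a non-empty complete subset of $C_l$, and let its last node lie in $R_i$. Its other nodes are parents of that node in $G$, so the subset lies in $K_i$.

We next show that none of these sets is contained in another. Suppose that $K_i\subseteq K_{i'}$, where $i'\neq i$ and $\rho(i')=l$, and choose the least such $i'$. No set $T_j$ with $j<i$ meets $R_i$. Hence $i'>i$, and $i'$ is not a leader. By Step I, $T_i\subseteq T_{i'}$, and therefore

$$T_i\subseteq P_{i'}\subseteq T_{j(i')} .$$

Here $j(i')<i'$ and $\rho(j(i'))=l$, so the minimality of $i'$ forces $j(i')=i$. Thus $P_{i'}=T_i$. Since $T_1,\dots,T_k$ are distinct and non-empty, (8) gives $z(T_i)\le0$. This contradicts the definition of a decomposition.

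So the sets $K_i$ are exactly the cliques. The intersection of $K_i$ with the earlier ones lies in $P_i\cap C_l$, and (10) gives the running intersection property.

**IV.** *No two components satisfy (2).*

Suppose that (2) holds for $C=C_h$ and $C'=C_l$. Then $P_l=Y\cup P_h$ for a non-empty complete set $Y\subseteq C_h$. Since $P_h$ precedes $C_h$, the last node $y$ of $P_l$ lies in $Y$. It belongs to $R_j$ for $j=j(l)$, so $\rho(j)=h$. The other nodes of $Y$ precede $y$ and are adjacent to it, which gives $Y\subseteq T_j$. By Step I, also $P_h\subseteq T_j$. Hence

$$P_{\rho(j)}=P_h\subseteq P_l\subseteq T_j .$$

Line 3 of Table 2 then puts $\rho(l)=h\le j<l$, although $l$ is a leader. This is a contradiction.

**V.** *$H$ is the essential graph of the class of $G$.*

By Steps II–IV and Lemma 2.1, $H$ is the essential graph of some class. It has the same adjacencies as $G$, and each immorality of $H$ is one of $G$.

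Conversely, let $x\to y\leftarrow x'$ be an immorality of $G$, with $y\in R_i\subseteq C_l$. If $x$ and $x'$ both lay in $C_l$, they would lie in the complete set $K_i$. If just one did, the other would lie in $P_l$ and be its parent by Step II. Both cases are impossible, because $x$ and $x'$ are not adjacent. So both arrows remain arrows in $H$.

Thus $H$ and $G$ have the same adjacencies and immoralities, and the class represented by $H$ contains $G$. □

### A.3. Proof of Lemma 5.1

Let $d(a)$ be the number of sets in the support of $z$ that contain $a$. These numbers are computed once and never updated. By (6), $d(a)\ge1$, and $\sum_a d(a)\le s$. Using counting sort, fix a linear order $\prec$ on $N$ such that

$$a\prec b\quad\Longrightarrow\quad d(a)\ge d(b). \tag{11}$$

We regard each set as the word formed by its elements in $\prec$-increasing order.

**I. The data structure.** Between passes, the current sets of the live records are stored in a prefix tree. Its root is the empty word, and its other *vertices* are the non-empty prefixes of these words. A non-root vertex is labeled by its last letter, and its parent is obtained by removing that letter. Each live record is placed at the vertex that spells its current set. Thus a vertex carries at most one record, and every leaf other than the root carries one.

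A vertex stores its label, its parent, its record if any, and an unsorted doubly linked list of its children. For each variable $b\in M$ we keep:

- the fixed list $I(b)$ of the $d(b)$ records whose initial sets contain $b$;
- the number $c(b)$ of live records in $I(b)$;
- a doubly linked list $\Lambda(b)$ of the vertices labeled $b$.

A variable of $M$ has not yet been deleted from any record. Hence $c(b)$ is the number of live records whose current sets contain $b$. These counters never increase, and normalization keeps them positive while $b\in M$. A variable outside $X$ is pushed on a stack when its counter is first equal to $1$. It remains private until it is eliminated, so the stack supplies the variables for line 2.

Distinct vertices labeled $b$ have disjoint subtrees, and each leaf in these subtrees carries a record containing $b$. Consequently,

$$|\Lambda(b)|\le d(b),\quad\text{and the subtree of a vertex labeled $b$ has at most $d(b)$ leaves.} \tag{12}$$

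**II. Initialization.** Give each record a cursor at the root. Process the variables $b$ in the order $\prec$, and for each $b$ go through $I(b)$. Suppose that the cursor of the record is at $v$. If the most recently created child of $v$ has label $b$, move the cursor to that child. Otherwise create a child of $v$ labeled $b$ and move the cursor there.

Only vertices labeled $b$ are created while $b$ is processed, so no vertex gets two children with the same label. At the end, place each record at its cursor. This takes $\mathcal O(s)$ steps and creates at most $s+1$ vertices. No vertex is created afterwards.

If only the variables of a set $L$ are processed, two cursors coincide iff the two sets have the same intersection with $L$. Adding up the weights at each vertex, and reading off the words with non-zero sums, gives $z^L$ in time $\mathcal O(s)$. This proves the last claim of the lemma.

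**III. One pass.** Pop a variable $a$. Find its unique live record $r$ by scanning $I(a)$, and update the stamp of $r$.

Since only $r$ contains $a$, the list $\Lambda(a)$ has a single vertex $x_0$. Its subtree is a path $x_0,x_1,\dots,x_p$, where $p\ge0$, with labels

$$a\prec b_1\prec\dots\prec b_p .$$

The only record on this path is $r$, at $x_p$. We will follow the path only as far as necessary.

Let $y_0$ be the parent of $x_0$. Detach the path from $y_0$ and delete $x_0$. Then, for $j=1,\dots,p$, look for a child of $y_{j-1}$ labeled $b_j$:

- If there is one, call it $y_j$, delete $x_j$, and continue.
- If there is none, attach $x_j$, with the remaining path below it, as a child of $y_{j-1}$, and finish the pass.

For $j=1$, the search scans $\Lambda(b_1)$ for a vertex whose parent is $y_0$. For $j\ge2$, it scans the list of children of $y_{j-1}$. A deleted vertex is removed from its lists in constant time.

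If the pass finishes by an attachment, then $r$ is now at a vertex spelling its shortened word. That word was not in the tree before, so no other live record has the same set.

Otherwise all of $x_0,\dots,x_p$ have been deleted, and $y_p$ spells the shortened word. This includes the case $p=0$. If $y_p$ carries no record, place $r$ there. If it carries a record $r'$, perform lines 4 and 5 of Table 1. For each discarded record, walk from $y_p$ to the root, decreasing the counters of the labels and updating the stack. If $y_p$ is now a non-root leaf without a record, delete it, and repeat this test at its parent for as long as it succeeds.

In every case the result is the prefix tree of the live records, with correct lists and counters. Thus the pass implements lines 3–5.

**IV. The cost of the searches.** Scanning $I(a)$ takes $d(a)$ steps. By (11) and (12), scanning $\Lambda(b_1)$ takes at most $d(b_1)\le d(a)$ steps.

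Suppose that the lists of children of $y_1,\dots,y_q$ are scanned, where $q\ge1$. Then $x_1,\dots,x_q$ have been deleted in this pass. The vertices $y_1,\dots,y_q$ are distinct and lie in the subtree of $y_1$. That subtree is unchanged during the searches, and by (12) it has at most $d(b_1)\le d(a)$ leaves.

Write $\gamma(v)$ for the number of children of $v$. In a rooted tree, the sum of $\gamma(v)-1$ over all non-leaf vertices is the number of leaves minus one. All its terms are non-negative, and leaves have $\gamma(v)=0$. Therefore

$$\sum_{j=1}^q\gamma(y_j)\le q+d(a).$$

Apart from the walks for discarded records, a pass thus takes time $\mathcal O(d(a)+D)$, where $D$ is the number of vertices deleted in it.

**V. The total cost.** Each variable is eliminated at most once, so the terms $d(a)$ sum to at most $s$. Each vertex is deleted at most once, so the terms $D$ sum to at most $s$ as well. Each record $r$ is discarded at most once, and its walk takes $\mathcal O(|T_r|+1)$ steps. These walks therefore take $\mathcal O(s)$ steps in total.

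In line 6, the current sets of the live records are read by walking to the root, again in $\mathcal O(s)$ steps in total. The positive stamps are distinct integers not exceeding $n$, so they can be sorted in an array of length $n$. All the lists and the tree occupy $\mathcal O(s)$ words. □
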